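# The Price of Constraint Heterogeneity in Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much data it costs to split the constraints of a reinforcement learning problem among $N$ agents, each of which observes only its own. We propose a multilevel federated natural policy gradient method that works with arbitrary critics and state spaces. If a critic fitted on $n$ episodes has mean squared error $C/n$, the method needs $\widetilde O((CK+N)/\epsilon^2)$ episodes in total at a fixed discount factor. Here $K$ bounds the KL divergence of the optimal policy from the initial one. The known guarantee for FedNPG is of order $N^3C/\epsilon^4$. For one-step problems we prove a converse that holds for **every cost class**. Up to logarithmic factors and an additive $N/\epsilon^2$, the sample complexity is $\max_m\min\{N,Km\}\,n(m,\epsilon)$, where $n(m,\epsilon)$ is the sample complexity of a single Huber-type regression problem. An omniscient agent needs $n(1,\epsilon)$ episodes. The ratio lies between $\min\{N,K\}$ and $\min\{N,K/\epsilon^2\}$, and both ends occur.

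## 1 Introduction

A policy often has to meet the requirements of many parties, and each requirement may be known only through costly labels held by one party. Jin, Zhang and Zhang [1] formalized this as federated reinforcement learning with *constraint heterogeneity*, motivated by language model fine-tuning and healthcare. Their $N$ agents share dynamics and reward, but agent $i$ sees only the $i$-th cost.

Their bound for FedNPG calls for about $N^2/\epsilon^2$ iterations, each using $d/\epsilon^2$ episodes per agent, where $d$ is the parameter dimension. They attribute the growth in $N$ to the presence of $N$ distinct constraints. Yet in their experiments the federation performs about as well as an omniscient agent that sees every cost in every episode. This raises the question we study: *how much more data does the federation really need?*

The two obvious methods are expensive. Learning every constraint accurately multiplies the cost by $N$. Regressing on the Lagrangian replaces the cost class by its convex hull, for which accuracy $\epsilon$ can take $\epsilon^{-4}$ samples [2].

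Existing $\epsilon^{-2}$ rates need additional structure. Multi-distribution learning achieves $(\dim\Pi+N)/\epsilon^2$ for a prescribed class $\Pi$ of decision rules [3, 4, 5]. When all policies are allowed, $\dim\Pi$ grows with the number of states. So do the minimax bounds for tabular constrained and adversarial MDPs [6, 7]. Mondal and Aggarwal [8] treat smooth parameterizations with one constraint and a nondegenerate Fisher matrix. None of these gives the cost of $N$ separately observed constraints from a general class.

Our contributions are as follows.

- We give an algorithm whose total cost, over all agents and iterations, is that of about $K$ accurate critic fits plus $N/\epsilon^2$, whenever critics converge at the parametric rate or more slowly (Theorem 4.1). It needs neither Slater's condition nor smoothness.
- For one-step problems we characterize the sample complexity of every cost class (Theorem 4.3). The lower bound converts any federated learner into a regression algorithm.
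- We deduce the price of heterogeneity relative to the omniscient agent (Section 5).

Several ingredients are borrowed. Sampling one constraint per step goes back to [9, 10] and underlies [3]. The statewise analysis of natural policy gradient is from [11, 12]. Randomized multilevel estimation [13, 14] has been used in stochastic optimization [15, 16] and actor-critic methods [17]. Recovering a regression function from thresholded decisions is the idea of [18], and Lemma A.3 is a case of inequalities in [19, 20]. What is new is that one family of regression losses governs both the algorithm and the converse.

## 2 Constrained Reinforcement Learning

### 2.1 Constrained Markov decision processes

Consider an MDP with measurable state space $\mathcal S$, finite action set $\mathcal A$, discount factor $\gamma\in[0,1)$ and initial law $\rho$. The reward $r$, the costs $c_1,\dots,c_N$ and the thresholds $d_1,\dots,d_N$ lie in $[0,1]$. Put $c_0=1-r$ and

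$$J_i(\pi)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tc_i(s_t,a_t),\qquad i=0,\dots,N.$$

Let $Q_i^\pi\in[0,1]$ be the action-value function with the same normalization. We assume the constraints $J_i(\pi)\le d_i$, $i\geq 1$, are feasible. Let $\pi^*$ be an optimal stationary feasible policy and $\nu^*$ its discounted state distribution.

As in [1], a learner may return a mixture $\hat\pi$ of policies, whose values are the corresponding averages. Its error is

$$\mathrm{Err}(\hat\pi)=\max\Big\{0,\ J_0(\hat\pi)-J_0(\pi^*),\ \max_{i\ge1}\big(J_i(\hat\pi)-d_i\big)\Big\}.$$

### 2.2 Policy optimization

Given an estimate $Y$ of an action-value function, a natural policy gradient step replaces $\pi(a|s)$ by a multiple of $\pi(a|s)e^{-\eta Y(s,a)}$. Its analysis uses the performance difference lemma (see [12]):

$$(1-\gamma)\big(J_i(\pi)-J_i(\pi^*)\big)=\mathbb E_{s\sim\nu^*}\big\langle\pi(\cdot|s)-\pi^*(\cdot|s),\,Q_i^\pi(s,\cdot)\big\rangle. \tag{1}$$

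## 3 Federated Reinforcement Learning with Constraint Heterogeneity

Each episode is run by one adaptively chosen agent $i$. It reveals unbiased $[0,1]$-valued observations of $r$ and $c_i$ only. Agent $i$ owns signal $i$, and agent 1 also owns signal 0. The last observation of a rollout stopped at a geometric time is an unbiased estimate of $J_i(\pi)$. We count episodes summed over all agents.

Fix $\epsilon,\delta\in(0,1/2]$. Let $L$ be the least positive even integer with $36L2^{-L/2}\le(1-\gamma)\epsilon$, and set

$$\alpha=2^{-L/2},\qquad \zeta=\frac{L\alpha}{1-\gamma}\in\Big[\frac\epsilon{72},\frac\epsilon{36}\Big],\qquad \mathcal M=\{1,2,4,\dots,2^{L-1}\}.$$

### 3.1 Local multilevel critics

For every level $m\in\mathcal M$, the owner of signal $i$ has a procedure that takes a policy $\pi$, uses at most $n_m$ fresh episodes, and returns an estimate $\widehat Q_m:\mathcal S\times\mathcal A\to[0,1]$ of $Q_i^\pi$. A larger $m$ means a coarser and cheaper estimate. At level $2^L=\alpha^{-2}$ we put $\widehat Q_{2^L}=0$ and $n_{2^L}=0$.

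The agent draws independent $B_m\sim\mathrm{Bernoulli}(m\alpha^2)$. It calls the procedures at levels $m$ and $2m$ only if $B_m=1$, and forms

$$Y=\sum_{m\in\mathcal M}\frac{B_m}{m\alpha^2}\,\mathrm{clip}_{m\alpha}\big(\widehat Q_m-\widehat Q_{2m}\big), \tag{2}$$

where $\mathrm{clip}_\tau$ is the pointwise projection onto $[-\tau,\tau]$. Accurate critics are thus fitted rarely, and serve to correct the bias of coarse ones.

### 3.2 Communication of local policies

Given $K\ge1$, let

$$\iota=\log\frac{L(2N+L+5)}\delta,\qquad T=\Big\lceil\frac{K+3\iota}{\alpha^2}\Big\rceil,\qquad\eta=\frac\alpha{2L},\qquad p=\frac{3\iota}{\zeta^2T}\le1.$$

The objective is treated as one more constraint, with a trial threshold $d_0$.

**Algorithm 1 (Multilevel FedNPG).** A *run* with threshold $d_0$ starts from a policy $\pi_1$ and the uniform distribution $\lambda_1$ on $\{0,\dots,N\}$. For $t=1,\dots,T$:

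1. The server draws $i\sim\lambda_t$ and sends $\pi_t$ to the owner of signal $i$.
2. That agent computes $Y_t$ by (2) and returns $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{-\eta Y_t(s,a)}$.
3. With probability $p$ there is an *audit*. Each signal $j$ is estimated by $\widehat J_j$ from one rollout of $\pi_t$, and $\lambda_{t+1}(j)\propto\lambda_t(j)\big(1+\zeta(\widehat J_j-d_j)\big)$. Otherwise $\lambda_{t+1}=\lambda_t$.

The run produces the uniform mixture $\bar\pi$ of $\pi_1,\dots,\pi_T$. It is *accepted* if, for every $j$, the mean of $\lceil\iota/\zeta^2\rceil$ fresh rollout estimates of $J_j(\bar\pi)$ is at most $d_j+34\zeta$.

First run with $d_0=1$. Then bisect $[0,1]$ a total of $L/2$ times, moving the upper endpoint after an acceptance and the lower endpoint after a rejection. Return the last accepted mixture. Return $\pi_1$ if there is none, or if the episode budget of Theorem 4.1 runs out.

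Agents send only policies and scalar cost estimates. We make no formal privacy claim.

## 4 Theoretical Analysis

### 4.1 Technical assumptions

Errors are measured in the Huber-type loss

$$\psi_\tau(e)=\min\{|e|,\ e^2/\tau\}.$$

**Assumption 4.1 (Initial policy).** $\mathbb E_{s\sim\nu^*}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_1(\cdot|s))\le K$.

For uniform $\pi_1$ this holds with $K=\max\{1,\log|\mathcal A|\}$.

**Assumption 4.2 (Transferred critic error).** For every signal $i$, policy $\pi$, level $m\in\mathcal M$ and $\pi'\in\{\pi,\pi^*\}$,

$$\mathbb E\,\mathbb E_{s\sim\nu^*,\,a\sim\pi'(\cdot|s)}\ \psi_{m\alpha}\big(\widehat Q_m(s,a)-Q_i^\pi(s,a)\big)\le\alpha .$$

Mean squared error $m\alpha^2$ is enough for this. Like the transferred errors in [1, 12], the assumption requires the agents' data to cover $\pi^*$. Different agents may use different function classes and fitting methods.

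For the converse we need a model in which a cost class is the only unknown.

**Definition 4.1 (Cost class).** A cost class $\mathcal F$ is a finite set of functions $f:\mathcal X\to[0,1]$ on a finite set $\mathcal X$. It comes with a law $\mu$ on $\mathcal X$ and, for each $(f,x)$, a finitely supported law of a label $y\in[0,1]$ with mean $f(x)$. For $m\geq 1$ and $\beta>0$, let $n(m,\beta)$ be the least number of i.i.d. labeled examples from which some possibly randomized estimator $\hat f:\mathcal X\to[0,1]$ achieves

$$\max_{f\in\mathcal F}\ \mathbb E_f\int\psi_{m\beta}(\hat f-f)\,d\mu\le\beta .$$

The quantity $n(m,\beta)$ is nonincreasing in both arguments and vanishes for $m\ge\beta^{-2}$. Finiteness serves only to apply the minimax theorem, and no bound below depends on the cardinalities.

**Definition 4.2 (One-step problems over $\mathcal F$).** Here $\gamma=0$ and $|\mathcal A|\le4^K$ for an integer $K\ge1$. The costs are

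$$c_i(s,a)=v_i(s,a)+w_i(s,a)\,f_i(x_i(s)),\qquad f_i\in\mathcal F,$$

where $x_i(s)\sim\mu$ when $s\sim\rho$, and $v_i+w_iy\in[0,1]$ for all $y\in[0,1]$. Everything except $f_1,\dots,f_N$ is known. An episode of agent $i$ draws $s\sim\rho$ and reveals a label for $f_i$ at $x_i(s)$.

Let $n_{\rm fed}(\epsilon)$ be the least episode budget with which some learner has $\mathbb E\,\mathrm{Err}\le\epsilon$ on every feasible problem of this form. Define $n_{\rm omni}(\epsilon)$ in the same way for an omniscient learner, whose episodes reveal conditionally independent labels for all $N$ functions.

### 4.2 Main results and discussions

The proofs are in Appendix B.

**Theorem 4.1.** *Under Assumptions 4.1 and 4.2, Algorithm 1 returns $\hat\pi$ with $\mathrm{Err}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$. Its total number of episodes is*

$$O\Big(L(K+\iota)\sum_{m\in\mathcal M}m\,n_m+\frac{LN\iota}{\epsilon^2}\Big)=\widetilde O\Big(K\max_{m\in\mathcal M}m\,n_m+\frac N{\epsilon^2}\Big).$$

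Throughout, $\widetilde O$ hides only powers of $\log\frac{N}{(1-\gamma)\epsilon\delta}$.

**Corollary 4.2.** *Suppose Assumption 4.1 holds, and a critic fitted on $n$ episodes has mean squared error at most $C/n+\epsilon_{\rm bias}$ under the distributions in Assumption 4.2. If $C\ge1$ and $\epsilon_{\rm bias}\le\alpha^2/2$, then the total number of episodes is*

$$\widetilde O\Big(\frac{CK}{(1-\gamma)^2\epsilon^2}+\frac N{\epsilon^2}\Big).$$

Indeed, $n_m=\lceil2C/(m\alpha^2)\rceil$ satisfies Assumption 4.2, and then $mn_m\le3C/\alpha^2$.

**Theorem 4.3.** *There is an absolute constant $C_0$ such that the following holds for every cost class $\mathcal F$, all $N,K\ge1$ and all $\epsilon\in(0,1/16]$. Put*

$$\Psi(\beta)=\max_{m\in\{1,2,\dots\}}\ \min\{N,Km\}\;n(m,\beta),\qquad\epsilon_\pm=\epsilon\,\big(C_0\log(1/\epsilon)\big)^{\pm1}.$$

*(a) The federated sample complexity satisfies*

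$$\frac{\Psi(\epsilon_+)}{C_0\log^2(1/\epsilon)}\ \le\ n_{\rm fed}(\epsilon)\ \le\ \widetilde O\Big(\Psi(\epsilon_-)+\frac N{\epsilon^2}\Big).$$

*(b) The omniscient sample complexity satisfies*

$$\frac{n(1,\epsilon_+)}{C_0\log^2(1/\epsilon)}\ \le\ n_{\rm omni}(\epsilon)\ \le\ \widetilde O\big(n(1,\epsilon_-)\big).$$

*(c) If $\mathcal F$ contains the constants $1/2$ and $1/2+4\epsilon$ with Bernoulli labels, then $n_{\rm fed}(\epsilon)\ge N/(128\epsilon^2)$.*

**Remark 1.** The formula has a simple reading. One binary decision can be made to depend on the average of $m$ constraints. Each of them must then be learned well enough that an average of $m$ independent errors has size $\epsilon$, and $n(m,\epsilon)$ is the cost of doing so. A policy can make about $K$ such decisions at once. Theorem 4.3 says that, apart from checking each constraint, no other obstruction exists.

**Remark 2.** For a $d$-dimensional critic with bounded coverage, $C$ is of order $d$. At fixed $\gamma$ and $|\mathcal A|$, Corollary 4.2 then replaces the $N^3d/\epsilon^4$ episodes of [1] by $(d+N)/\epsilon^2$. This is not a new analysis of FedNPG: our policies are stored as exponentiated sums of clipped critics, not in a fixed parametric family.

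**Remark 3.** Neither linearity nor convexity of the critic class is needed. Suppose every $Q_i^\pi$ lies in an agent-specific class of size $F\geq 2$, and rollouts can start from a law $\nu$ with $\nu^*\le\kappa\nu$. Least squares with a uniform first action gives $C=O(\kappa|\mathcal A|\log F)$. For slower rates $n^{-\theta}$ with $\theta<1$, the term $mn_m$ is largest at $m=1$, up to rounding. The whole federation then still pays for only $\widetilde O(K)$ accurate fits.

## 5 Case Study

Call $\Psi(\beta)/n(1,\beta)$ the *price of heterogeneity*. The monotonicity of $n(m,\beta)$ gives

$$\min\{N,K\}\,n(1,\beta)\ \le\ \Psi(\beta)\ \le\ \min\{N,K/\beta^2\}\,n(1,\beta).$$

The following examples, for small $\epsilon$, attain both ends.

**Noisy labels.** Let $\mu$ be uniform on $D$ points. Let $\mathcal F$ consist of all functions with values in $(1/2+\epsilon\mathbb Z)\cap[0,1]$, with Bernoulli labels. Empirical means give $n(m,\beta)=O(D/(m\beta^2))$, and Assouad's lemma gives $n(1,\beta)=\Omega(D/\beta^2)$ for small $\beta\ge\epsilon$. Hence

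$$n_{\rm fed}=\widetilde\Theta\Big(\frac{D\min\{N,K\}+N}{\epsilon^2}\Big),\qquad n_{\rm omni}=\widetilde\Theta\Big(\frac D{\epsilon^2}\Big).$$

In particular, Corollary 4.2 is optimal up to logarithms at $\gamma=0$ when $N\ge K$.

**Nonparametric rates.** Suppose that, on the relevant range of $n$, the minimax squared error is $O(n^{-\theta})$ and the minimax $L_1$ error is $\Omega(n^{-\theta/2})$, with $\theta\le1$. Then $\Psi(\beta)\asymp\min\{N,K\}\beta^{-2/\theta}$. The price is again $\min\{N,K\}$.

**Noiseless labels.** Let $\mu$ be uniform on $D$ points, $\mathcal F=\{0,1\}^D$ and $y=f(x)$. Memorization gives $n(m,\beta)\le\lceil D\log(1/\beta)\rceil$. With at most $D/2$ examples, half the points are unseen and the risk is at least $\psi_{m\beta}(1/2)/4$. This exceeds $\beta$ when $\beta<1/8$ and $m<1/(16\beta^2)$. Thus $\Psi(\beta)=\widetilde\Theta(D\min\{N,K/\beta^2\})$.

Removing label noise therefore lowers the omniscient cost to $\widetilde O(D)$. A federation with $N\ge K/\epsilon^2$ agents still needs $\widetilde\Omega(DK/\epsilon^2)$ episodes.

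## 6 Conclusion

Constraint heterogeneity multiplies the cost of learning only up to a saturation point, which is set by $K$ and the cost class. Beyond it, an additional agent costs at most $\widetilde O(1/\epsilon^2)$ episodes. The upper bound holds for discounted MDPs with general critics, while the class-by-class converse is for one-step problems. The optimal dependence on $1-\gamma$ remains open, as does the exact additive term for classes outside Theorem 4.3(c).

## References

[1] H. Jin, L. Zhang, Z. Zhang. Federated reinforcement learning with constraint heterogeneity. arXiv:2405.03236, 2024.

[2] A. Tsybakov. Optimal rates of aggregation. COLT, 2003.

[3] N. Haghtalab, M. Jordan, E. Zhao. On-demand sampling: learning optimally from multiple distributions. NeurIPS, 2022.

[4] Z. Zhang, W. Zhan, Y. Chen, S. Du, J. Lee. Optimal multi-distribution learning. COLT, 2024.

[5] B. Peng. The sample complexity of multi-distribution learning. COLT, 2024.

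[6] C. Liu, Y. Li, L. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.

[7] M. Li, T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

[8] W. Mondal, V. Aggarwal. Sample-efficient constrained reinforcement learning with general parameterization. NeurIPS, 2024.

[9] M. Grigoriadis, L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. Oper. Res. Lett., 1995.

[10] K. Clarkson, E. Hazan, D. Woodruff. Sublinear optimization for machine learning. J. ACM, 2012.

[11] E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. Math. Oper. Res., 2009.

[12] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[13] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[14] C. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res., 2015.

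[15] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS, 2021.

[16] Y. Hu, X. Chen, N. He. On the bias-variance-cost tradeoff of stochastic optimization. NeurIPS, 2021.

[17] W. Suttle et al. Beyond exponentially fast mixing in average-reward reinforcement learning via multi-level Monte Carlo actor-critic. ICML, 2023.

[18] J. Langford, B. Zadrozny. Estimating class membership probabilities using classifier learners. AISTATS, 2005.

[19] M. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. Ann. Probab., 1980.

[20] W. Johnson, G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. Ann. Probab., 1989.

[21] S. Szarek. On the best constants in the Khinchin inequality. Studia Math., 1976.

## Appendix A. Auxiliary Lemmas

We write $\mathbb E_t$ for expectation given everything before iteration $t$.

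**Lemma A.1 (Supermartingale bound).** *Let $X_t>0$ be adapted, with $\mathbb E_tX_t\le1+z_t$ for predictable $z_t$. With probability at least $1-e^{-\iota}$,*
$$\sum_{t\le T}\log X_t\le\sum_{t\le T}z_t+\iota.$$

*Proof.* The product $\prod_tX_te^{-z_t}$ has mean at most 1. Apply Markov's inequality. ∎

**Lemma A.2 (Multilevel critic).** *Fix $i$, $\pi$ and $\pi'\in\{\pi,\pi^*\}$. Let $\overline{\mathbb E}$ average over the randomness in (2) and over $s\sim\nu^*$, $a\sim\pi'(\cdot|s)$. Under Assumption 4.2,*

$$|Y|\le L/\alpha,\qquad\overline{\mathbb E}\,Y^2\le6L^2,\qquad\big|\overline{\mathbb E}(Y-Q_i^\pi)\big|\le8L\alpha .$$

*Proof.* Each of the $L$ terms of (2) is bounded by $1/\alpha$, which gives the first claim.

The function $\sqrt{\psi_\tau}$ is increasing and concave on $[0,\infty)$ and vanishes at 0, so it is subadditive. Hence $\psi_\tau(e-e')\le2\psi_\tau(e)+2\psi_\tau(e')$. Also $\psi_\tau\le2\psi_{2\tau}$. The inequality in Assumption 4.2 holds at level $2^L$ too, because $\psi_{1/\alpha}(e)\le\alpha$ for $|e|\le1$. So $\Delta_m=\widehat Q_m-\widehat Q_{2m}$ satisfies

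$$\overline{\mathbb E}\,\psi_{m\alpha}(\Delta_m)\le2\alpha+4\alpha=6\alpha.$$

For every real $e$,

$$\mathrm{clip}_\tau(e)^2\le\tau\psi_\tau(e),\qquad|e-\mathrm{clip}_\tau(e)|\le\psi_\tau(e).$$

By the first inequality, term $m$ of (2) has second moment at most $m\alpha\cdot6\alpha/(m\alpha^2)=6$. Minkowski's inequality gives the second claim.

Without clipping, the means of the terms telescope to $\overline{\mathbb E}\widehat Q_1$. By the second inequality, clipping changes their sum by at most $6L\alpha$. Finally $|e|\le\psi_\alpha(e)+\alpha$, so $\overline{\mathbb E}|\widehat Q_1-Q_i^\pi|\le2\alpha$. ∎

**Lemma A.3 (From sums to summands).** *Let $X_1,\dots,X_m$ be independent, symmetric and bounded. If $\mathbb E|\sum_iX_i|\le\tau/6$, then $\sum_i\mathbb E\psi_\tau(X_i)\le\tau$.*

*Proof.* Khintchine's inequality states that $\mathbb E|\sum_i\sigma_iz_i|\ge\|z\|_2/\sqrt2$ for independent uniform signs $\sigma_i$ [21]. By symmetry, it gives $\mathbb E\|X\|_2\le\tau/4$.

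Let $W=\sum_i\min\{1,X_i^2/\tau^2\}$ and $w=\mathbb EW$. Then $\mathbb E\sqrt W\le1/4$, and $\mathbb EW^2\le w+w^2$ by independence. Hölder's inequality gives
$$w^3\le(\mathbb E\sqrt W)^2\,\mathbb EW^2\le(w+w^2)/16,$$
so $w\le1/2$.

It follows that $\sum_i\mathbb P(|X_i|>\tau)\le1/2$. The events "$X_i$ is the only variable exceeding $\tau$ in absolute value" are disjoint. By independence,

$$\tau/4\ge\mathbb E\|X\|_2\ge\tfrac12\sum_i\mathbb E\big[|X_i|\mathbf 1\{|X_i|>\tau\}\big].$$

Therefore $\sum_i\mathbb E\psi_\tau(X_i)\le\tau w+\tau/2\le\tau$. ∎

**Lemma A.4 (Medians).** *Suppose $\int\psi_\tau(\hat f-f)\,d\mu\le\beta$ with probability at least $3/4$. For odd $\ell$, the pointwise median of $\ell$ independent copies of $\hat f$ has loss at most $6\beta$ with probability at least $1-e^{-\ell/72}$.*

*Proof.* Call a copy good if its loss is at most $\beta$. By Hoeffding's inequality, at least $2\ell/3$ copies are good with the stated probability. At each $x$, at least $\ell/2$ copies have absolute error no smaller than that of the median, and at least $\ell/6$ of these are good. So the median's loss at $x$ is at most $6/\ell$ times the summed loss of the good copies at $x$. Integrate over $x$. ∎

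## Appendix B. Omitted Proofs

### B.1 Proof of Theorem 4.1

Consider one run, and write $G_j(\pi)=J_j(\pi)-d_j$ for $j=0,\dots,N$.

**Policy updates.** Define

$$W_t=\mathbb E_{s\sim\nu^*}\big[\mathrm{KL}(\pi^*\|\pi_{t+1})-\mathrm{KL}(\pi^*\|\pi_t)\big]=\mathbb E_{s\sim\nu^*}\big[\eta\langle\pi^*,Y_t\rangle+\log\langle\pi_t,e^{-\eta Y_t}\rangle\big],$$

where everything inside the brackets is evaluated at $s$. Assumption 4.1 gives $\sum_tW_t\ge-K$. By Jensen's inequality,

$$e^{W_t}\le\mathbb E_{s\sim\nu^*,\,a^*\sim\pi^*,\,a\sim\pi_t}\exp\big(\eta Y_t(s,a^*)-\eta Y_t(s,a)\big).$$

The exponent lies in $[-1,1]$, where $e^x\le1+x+x^2$. Apply Lemma A.2 and (1), and average over $i\sim\lambda_t$:

$$\mathbb E_te^{W_t}\le1-\eta(1-\gamma)\langle\lambda_t,G(\pi_t)-G(\pi^*)\rangle+16L\alpha\eta+24L^2\eta^2 .$$

Here $24L^2\eta=12L\alpha$ and $(K+\iota)/(\eta T)\le2L\alpha$. By Lemma A.1, except with probability $e^{-\iota}$,

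$$\frac1T\sum_t\langle\lambda_t,G(\pi_t)-G(\pi^*)\rangle\le\frac{30L\alpha}{1-\gamma}=30\zeta. \tag{3}$$

**Multiplier updates.** Let $\widehat G_t(j)=\widehat J_j-d_j$ if iteration $t$ has an audit, and $\widehat G_t(j)=0$ otherwise. Then $|\widehat G_t(j)|\le1$, $\mathbb E_t\widehat G_t(j)=pG_j(\pi_t)$ and $\mathbb E_t\widehat G_t(j)^2\le p$.

Let $Z_t=1+\zeta\langle\lambda_t,\widehat G_t\rangle$ be the normalizing constant of the update. Since $\lambda_{T+1}(j)\le1$,

$$\sum_t\log(1+\zeta\widehat G_t(j))\le\log(N+1)+\sum_t\log Z_t .$$

Using $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$, we have

$$\mathbb E_t\frac1{1+\zeta\widehat G_t(j)}\le1-\zeta pG_j(\pi_t)+2\zeta^2p,\qquad\mathbb E_tZ_t=1+\zeta p\langle\lambda_t,G(\pi_t)\rangle .$$

Apply Lemma A.1 to these $N+2$ sequences. Except with probability $(N+2)e^{-\iota}$, every $j$ satisfies

$$G_j(\bar\pi)-\frac1T\sum_t\langle\lambda_t,G(\pi_t)\rangle\le2\zeta+\frac{\log(N+1)+2\iota}{\zeta pT}\le3\zeta. \tag{4}$$

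If $d_0\ge J_0(\pi^*)$, then $G(\pi^*)\le0$ coordinatewise. In that case (3) and (4) give $\max_jG_j(\bar\pi)\le33\zeta$.

**Bisection.** By Hoeffding's inequality, each of the $N+1$ means in the acceptance test is accurate to $\zeta$, except with probability $e^{-\iota}$. On these events, every run with $d_0\ge J_0(\pi^*)$ is accepted, and every accepted run has $\max_jG_j(\bar\pi)\le35\zeta$.

The lower endpoint therefore never exceeds $J_0(\pi^*)$. The final upper endpoint is at most $J_0(\pi^*)+\alpha$, and $\alpha\le\zeta$. Hence $\mathrm{Err}(\hat\pi)\le36\zeta\le\epsilon$.

**Episodes.** For $B\sim\mathrm{Bernoulli}(q)$ we have $\mathbb Ee^B\le1+2q$. Apply Lemma A.1 to each level and to the audits. Except with probability $(L+1)e^{-\iota}$, each level $m$ is activated at most $2Tm\alpha^2+\iota=O((K+\iota)m)$ times, and there are at most $2pT+\iota\le7\iota/\zeta^2$ audits.

An activation costs at most $n_m+n_{2m}$ episodes and an audit costs $N+1$. Including the acceptance test, one run uses $O((K+\iota)\sum_mmn_m+N\iota/\epsilon^2)$ episodes.

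There are $1+L/2\le L$ runs, each with $2N+L+5$ failure events of probability at most $e^{-\iota}$. The total failure probability is at most $\delta$. ∎

### B.2 Upper bounds in Theorem 4.3

**Part (a).** We apply Theorem 4.1 with accuracy $\epsilon/2$, failure probability $\epsilon/4$, uniform $\pi_1$ and KL bound $2K$. Let $\alpha$ be the resulting parameter and $\alpha'=\alpha/24$. For large $C_0$ we have $\alpha'\ge\epsilon_-$.

An estimate $\hat f_i$ gives the critic $v_i+w_i\hat f_i(x_i)$. Its error is at most $|\hat f_i-f_i|(x_i)$, since $|w_i|\le1$. Moreover $\nu^*=\rho$, and signal 0 is known.

Let $m_0=\lceil N/K\rceil$. Each agent first computes the median of $O(\log(N/\epsilon))$ estimates, each based on $n(m_0,\alpha')$ labels. By Markov's inequality and Lemma A.4, with probability at least $1-\epsilon/4$ all $N$ medians have $\psi_{m_0\alpha'}$-loss at most $24\alpha'=\alpha$. Since $N=\min\{N,Km_0\}$, this stage costs $\widetilde O(\Psi(\alpha'))$ episodes.

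Condition on such medians. At levels $m\ge m_0$ they satisfy Assumption 4.2 with $n_m=0$. At levels $m<m_0$, use fresh estimates with $n_m=n(m,\alpha')$. For these levels $Km<N$, so $Kmn_m\le\Psi(\alpha')$. Theorem 4.1 gives the claimed budget. Since $\mathrm{Err}\le1$, the expected error is at most $\epsilon$.

**Part (b).** The omniscient learner computes the same medians with $m=1$, for all agents at once, from $\widetilde O(n(1,\alpha'))$ episodes. With probability at least $1-\epsilon/4$, all $L_1$ errors are at most $25\alpha'$. It then solves the estimated problem with thresholds $d_i+25\alpha'$. The policy $\pi^*$ is feasible for that problem, so the solution has error at most $50\alpha'\le\epsilon/2$. ∎

### B.3 Lower bounds in Theorem 4.3(a) and (b)

Fix a federated learner with budget $n=n_{\rm fed}(\epsilon)$. We prove that

$$km\;n(m,\epsilon_+)=O\big(n\log^2(1/\epsilon)\big)\qquad\text{whenever }1\le k\le K\text{ and }km\le N. \tag{5}$$

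This implies the lower bound in (a). If $Km\le N$, take $k=K$. If $K\le N<Km$, apply (5) with $k=K$ and $\lfloor N/K\rfloor$ in place of $m$, and use monotonicity in $m$. If $N<K$, apply it with $k=N$ and $m=1$, and use monotonicity again.

**Step 1: a family of problems.** Split the first $km$ agents into blocks $I_1,\dots,I_k$ of size $m$. The remaining agents have zero cost and feature $x_1$, and their labels can be simulated from any fixed member of $\mathcal F$. Let $\Lambda=\log(1+1/\epsilon)\ge1$.

A state consists of the following independent variables:

- $x_i\sim\mu$ and uniform signs $\sigma_i,\xi_i$, for each $i\le km$;
- an offset $U\in[-1,1]$ with density $1/(2\Lambda(|u|+\epsilon))$.

An action is a vector $(a_j,b_j)_{j\le k}\in\{\pm1\}^{2k}$. Given known functions $g_i:\mathcal X\to[0,1]$, problem $\mathcal P(g)$ has all thresholds equal to $1/2$ and

$$c_i=\frac12+\frac14\Big(b_j\xi_i-a_j\sigma_i(f_i-g_i)(x_i)\Big)\quad(i\in I_j),$$

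$$r=\frac12+\frac1{4k}\sum_{j=1}^k\Big(a_jU+\frac1m\sum_{i\in I_j}b_j\xi_i\Big).$$

It has the form required by Definition 4.2. Put

$$S_j=\frac1m\sum_{i\in I_j}\sigma_i(f_i-g_i)(x_i)\in[-1,1],\qquad\varphi(z)=\mathbb E|z+U| .$$

*Claim.* For all $f_1,\dots,f_{km}$, the problem $\mathcal P(g)$ is feasible, and every policy $\pi$ satisfies

$$\frac1k\sum_j\Big(\mathbb E\varphi(S_j)-\mathbb E^\pi[a_j(S_j+U)]\Big)\le8\,\mathrm{Err}(\pi). \tag{6}$$

To prove the claim, let $a_j=\mathrm{sign}(S_j+U)$. Introduce auxiliary signs $\xi_i'$ that are independent given the state and have conditional means $\sigma_i(f_i-g_i)(x_i)$. Unconditionally they are independent and uniform, so $\xi'$ has the same law as $\xi$.

Let $h_j(\xi')=\mathbb E[a_j\mid\xi']$, and play $b_j\in\{\pm1\}$ with mean $h_j(\xi)$. For $i\in I_j$,

$$\mathbb E[b_j\xi_i]=\mathbb E[a_j\xi_i']=\mathbb E[a_j\sigma_i(f_i-g_i)(x_i)].$$

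This policy meets the first $km$ constraints with equality. Its reward is $\frac12+\frac1{4k}\sum_j\mathbb E\varphi(S_j)$. So any policy $\pi$ has reward at least this value minus $\mathrm{Err}(\pi)$.

On the other hand, the definition of $\mathrm{Err}$ gives
$$\mathbb E^\pi[b_j\xi_i]\le\mathbb E^\pi[a_j\sigma_i(f_i-g_i)(x_i)]+4\,\mathrm{Err}(\pi).$$
Hence the reward of $\pi$ is at most $\frac12+\frac1{4k}\sum_j\mathbb E^\pi[a_j(S_j+U)]+\mathrm{Err}(\pi)$. Comparing the two bounds proves (6).

**Step 2: repeated recentering.** Fix any prior on $\mathcal F$, and draw $f_1,\dots,f_{km}$ independently from it. We run the learner $R=\lceil\log_2(1/\epsilon)\rceil$ times on these same functions.

Let $\mathcal D_t$ be the record of the first $t$ executions, including the learner's randomness, and let $g_i^t=\mathbb E[f_i\mid\mathcal D_t]$. Execution $t+1$ is on $\mathcal P(g^t)$ and uses fresh episodes. Its expected error is therefore at most $\epsilon$.

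Let $S_j^t$ denote $S_j$ with $g=g^t$, evaluated at an independent test state $s$. Define

$$\widehat S_j^t=\mathbb E[S_j^t\mid\mathcal D_{t+1},s]=S_j^t-S_j^{t+1},\qquad\Phi_t=\frac1k\sum_j\mathbb E|S_j^t| .$$

The policy returned by execution $t+1$ is determined by $\mathcal D_{t+1}$, and $\widehat S_j^t$ is independent of $U$. So its actions satisfy

$$\mathbb E[a_j(S_j^t+U)]=\mathbb E[a_j(\widehat S_j^t+U)]\le\mathbb E\varphi(\widehat S_j^t).$$

With (6), this gives $\frac1k\sum_j\mathbb E[\varphi(S_j^t)-\varphi(\widehat S_j^t)]\le8\epsilon$.

On $(-1,1)$ we have $\varphi''(z)=1/(\Lambda(|z|+\epsilon))$. Expand $\varphi(S_j^t)$ around $\widehat S_j^t$. The linear term has mean zero, so Taylor's theorem yields

$$\frac1k\sum_j\mathbb E\,\frac{(S_j^{t+1})^2}{|S_j^t|+|\widehat S_j^t|+\epsilon}\le16\Lambda\epsilon .$$

Since $\mathbb E|\widehat S_j^t|\le\mathbb E|S_j^t|$, the Cauchy–Schwarz and AM–GM inequalities give

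$$\Phi_{t+1}\le\sqrt{16\Lambda\epsilon\,(2\Phi_t+\epsilon)}\le\Phi_t/2+17\Lambda\epsilon .$$

As $\Phi_0\le1$, we conclude that $\Phi_R\le35\Lambda\epsilon$.

**Step 3: a typical agent.** Let $\beta=2520\Lambda\epsilon$, so that $\Phi_R\le\beta/72$. Choose an agent $i\le km$ uniformly and independently of everything else, and let $j$ be its block. We use Markov's inequality three times.

1. Except with probability $1/12$, we have $\mathbb E[\,|S_j^R|\mid f,\mathcal D_R,j\,]\le\beta/6$.
2. Given $(f,\mathcal D_R,j)$, the $m$ summands of $mS_j^R$ are independent and symmetric. When the bound in item 1 holds, Lemma A.3 with $\tau=m\beta$ shows that the block average of $\int\psi_{m\beta}(g_{i'}^R-f_{i'})\,d\mu$ over $i'\in I_j$ is at most $\beta$. So, except with a further probability $1/12$,
$$\int\psi_{m\beta}(g_i^R-f_i)\,d\mu\le12\beta. \tag{7}$$
3. The executions use at most $Rn$ episodes in all. Except with probability $1/12$, agent $i$ runs at most $n'=\lfloor12Rn/(km)\rfloor$ of them.

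**Step 4: a regression algorithm.** Suppose we are given $n'$ labeled examples of one unknown $f$ drawn from the prior. Assign $f$ to a uniformly random agent $i\le km$. Draw the other functions from the prior and simulate Step 2.

To simulate an episode of agent $i$, take the next example $(x,y)$, set $x_i=x$, and sample the other coordinates of the state. Output $g_i^R$, or the zero function if the examples run out. By Step 3, the output has $\psi_{m\beta}$-loss at most $12\beta$ with probability at least $3/4$.

Such an estimator exists for every prior. The class $\mathcal F$ and the sample space are finite, and an output matters only through the set of $f$ for which its loss is at most $12\beta$. The minimax theorem for finite games therefore gives one randomized estimator that succeeds with probability at least $3/4$ for *every* $f\in\mathcal F$.

By Lemma A.4, the median of $O(\log(1/\epsilon))$ copies has expected $\psi_{m\beta}$-loss at most $72\beta+\epsilon\le73\beta$. For large $C_0$ we have $\epsilon_+\ge73\beta$, and so $\psi_{m\epsilon_+}\le\psi_{m\beta}$. Thus $n(m,\epsilon_+)=O(n'\log(1/\epsilon))$, which is (5).

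For (b), take $k=m=1$. Only agent 1 has an unknown function, so each omniscient episode can be simulated from one labeled example. The same argument applies. ∎

### B.4 Proof of Theorem 4.3(c)

Take $\mathcal A=\{0,1\}$, $r=a$, $c_i=\frac12+a(f_i-\frac12)$ and $d_i=\frac12$. Let $\bar a$ be the probability that the returned policy plays 1.

Under the null hypothesis every $f_i$ equals $1/2$. The optimal reward is then 1, so $\mathbb E\bar a\ge1-\epsilon$. If the budget is $n$, some agent $i$ runs at most $n/N$ episodes in expectation under the null.

Under the alternative, $f_i=1/2+4\epsilon$ and the other functions are unchanged. The problem remains feasible, and $\mathrm{Err}\ge4\epsilon\bar a$. Hence $\mathbb E\bar a\le1/4$.

The two laws of the interaction are therefore at total variation distance at least $1/2$. By the chain rule, the KL divergence of the null from the alternative is at most

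$$-\frac n{2N}\log(1-64\epsilon^2)\le\frac{64\epsilon^2n}N .$$

Pinsker's inequality gives $64\epsilon^2n/N\ge1/2$, that is, $n\ge N/(128\epsilon^2)$. ∎
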